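# On the networks over which an approximately banded covariance matrix can be estimated

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gaussian variables indexed by a graph whose covariance matrix is close in operator norm to banded matrices, or, more generally, whose canonical correlations decay with distance. For graphs of bounded degree and subexponential decay, we give a necessary and sufficient condition for operator-norm consistent estimation. The sample size must dominate $\log p$ and, in every induced subgraph, the number of vertices per small Laplacian eigenvalue. One tapering estimator, computed by a semidefinite program and free of tuning parameters, is consistent whenever any estimator is. In particular, $o(p)$ observations suffice exactly when the graph contains no expander of linear size. For polynomial decay we find the minimax rate up to a sharp logarithmic factor on all graphs, and up to constants on doubling and minor-free graphs. For exponential decay on Ramanujan graphs we find the minimax rate and a phase transition.

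## 1. Introduction

The sample covariance matrix of $n$ observations in dimension $p$ is in general not consistent in operator norm unless $p=o(n)$. A standard remedy is to assume that dependence fades with distance. For ordered variables, Bickel and Levina [5] showed that banding is then consistent as soon as $\log p=o(n)$. The minimax rate is attained by tapering [12], by block thresholding [10] and, as Xiao and Bunea [28] proved, by banding itself. A data-driven bandwidth attaining it is given in [19]. There are counterparts for lattices and Euclidean domains [2, 11]. Banding along a general metric or graph appears in [6, 7], and the stochastic error of a general mask is bounded in [13, 21].

The analysis in [5] bounds the operator norm by the largest absolute row sum twice, once for the stochastic error and once for the bias. Xiao and Bunea removed the first use. The second is built into the parameter class, which restricts absolute row sums. This asks for much more than closeness to a banded matrix in the norm used as the loss, or near independence of distant groups of variables. In this paper we remove the second use and answer the resulting question: *on which networks does decay of dependence make the covariance matrix estimable, and from how many observations?*

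Let $G=(V,E)$ be a known graph with $p\ge2$ vertices and graph distance $d$. A matrix $B$ is *$k$-banded* if $b_{ij}=0$ whenever $d(i,j)\ge k$. Write $\|\cdot\|$ for the operator norm and $\operatorname{dist}_k(\Sigma)$ for the distance in this norm from $\Sigma$ to the $k$-banded matrices. A *decay function* is a positive nonincreasing sequence $\rho(k)\to0$. Fix $M_0>1$. Among covariance matrices with spectrum in $[M_0^{-1},M_0]$, define three classes by requiring, for all $k\ge1$,

$$
\begin{aligned}
\mathcal C_\rho:&\quad \max_i\sum_{j:\,d(i,j)\ge k}|\sigma_{ij}|\le\rho(k),\\
\mathcal B_\rho:&\quad \operatorname{dist}_k(\Sigma)\le\rho(k),\\
\mathcal M_\rho:&\quad \|\Sigma_{A,A'}\|\le\rho(k)\ \text{ whenever } A,A'\subset V,\ d(A,A')\ge k .
\end{aligned}
$$

Then $\mathcal C_\rho\subset\mathcal B_\rho\subset\mathcal M_\rho$. On a path, $\mathcal C_\rho$ is the class of [5, 28]. The class $\mathcal B_\rho$ is a quantitative form of the band-dominated matrices of Bickel and Lindner [6]. Up to a factor $M_0$, the class $\mathcal M_\rho$ bounds the largest canonical correlation between groups at distance $k$, which for Gaussian fields is the $\rho^*$-mixing coefficient [8].

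We observe i.i.d. $X_1,\dots,X_n\sim N(0,\Sigma)$ and set $\hat\Sigma=n^{-1}\sum_lX_lX_l^T$. An unknown mean only replaces $n$ by $n-1$. The minimax risk over a class $\mathcal P$ is
$$R(\mathcal P)=\inf_{\tilde\Sigma}\sup_{\Sigma\in\mathcal P}\mathbb E\|\tilde\Sigma-\Sigma\|.$$

Over $\mathcal C_\rho$ the geometry does not affect consistency: on graphs of bounded degree, banding with a slowly growing bandwidth is consistent when $\log p=o(n)$. Over $\mathcal B_\rho$ and $\mathcal M_\rho$ the geometry is decisive. First, we characterize exactly when consistent estimation is possible, and construct a taper that achieves it. The required sample size ranges from $\log p$ to $p$. Second, we derive minimax rates. Third, we show that the optimality of banding does not survive on these classes.

Section 2 states the main theorem. Section 3 gives the rates, and Section 4 treats banding. Section 5 proves the two propositions behind the main theorem. Auxiliary results are in the appendices.

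## 2. Tapering is consistent whenever any estimator is

We write $*$ for the Schur product and $\Pi_A$ for the coordinate projection onto $A\subset V$. For vectors, $\|\cdot\|$ is the Euclidean norm. In this section all degrees are at most a fixed $D\ge2$.

For nonempty $U\subset V$, let $E(U)$ be the edge set of the induced subgraph and $L_U$ its Laplacian (degree matrix minus adjacency matrix). Let $\nu_U(\eta)\ge1$ be the number of eigenvalues of $L_U$ in $[0,\eta]$, and define
$$N_G(\eta)=\max_{U}\frac{|U|}{\nu_U(\eta)} .$$

The estimator is defined as follows. Let $\Gamma$ attain the minimum in the semidefinite program
$$\tau=\min\Big\{\max_{ij\in E}(1-\Gamma_{ij})+\frac{\|\Gamma\|}{n}:\ \Gamma\text{ a } p\times p\text{ correlation matrix}\Big\},$$
where an empty maximum is zero. Put
$$w_{ij}=\frac2\pi\arcsin(\Gamma_{ij}^2),\qquad \hat\Sigma_G=w*\hat\Sigma .$$
The weights depend only on $G$ and $n$.

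**Theorem 1.** *Let $\rho$ be a decay function with $\inf_k\rho(k)e^{k^\beta}>0$ for some $\beta\in(0,1)$. Along any sequence of sample sizes $n$ and graphs $G$ with degrees at most $D$, the following are equivalent.*

(a) $R(\mathcal B_\rho)\to0$.

(b) $\sup_{\Sigma\in\mathcal M_{\rho'}}\mathbb E\|\hat\Sigma_G-\Sigma\|\to0$ *for every decay function $\rho'$.*

(c) $\{N_G(\eta)+\log p\}/n\to0$ *for every $\eta>0$.*

(d) $\tau+(\log p)/n\to0$.

**Remark 1.** The criterion is the same for $\mathcal B_\rho$ and $\mathcal M_\rho$, and the same for logarithmic, polynomial and stretched exponential decay. Theorem 3 shows that the condition on $\rho$ cannot be dropped.

The criterion has an isoperimetric reading. Let $e(A,A')$ count the edges between $A$ and $A'$. Let $S_G(h)$ be the least $s$ such that every nonempty $U\subset V$ contains a nonempty $A$ with $|A|\le s$ and $e(A,U\setminus A)\le h|A|$. Call $U$ a *$c$-expander* if $e(A,U\setminus A)\ge c|A|$ for all $A\subset U$ with $|A|\le|U|/2$.

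**Corollary 1.** *In the setting of Theorem 1, let $p\to\infty$.*

(i) *If $S_G(h)$ stays bounded for each $h>0$, consistent estimation is possible if and only if $\log p=o(n)$.*

(ii) *Let $0\le b<1$. It is possible with $n=\lceil p^{b'}\rceil$ for every $b'>b$ if and only if $S_G(h)\le p^{b+o(1)}$ for every $h>0$.*

(iii) *It is possible with some $n=o(p)$ if and only if, for every $c>0$, only finitely many of the graphs contain a $c$-expander with at least $cp$ vertices.*

**Remark 2.** The hypothesis in (i) is uniform local amenability, which Elek [15] proved equivalent to Yu's property A. It holds for lattices and for planar graphs of bounded degree. On a disjoint union of expanders of size $m$, we have $N_G(\eta)=m$ for small $\eta$, so the criterion reads $m+\log p=o(n)$. On a single expander, such as a random regular graph, no estimator is consistent unless the sample covariance matrix already is.

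We explain why the argument of [28] does not reach Theorem 1. Over $\mathcal C_\rho$, deleting distant entries costs at most their row sums. Over $\mathcal B_\rho$, deleting entries can greatly increase the norm of the approximation error. Moreover, $\mathcal B_\rho$ may contain perturbations of the identity that have norm of constant order and very small rows. After a random change of signs, these cannot be recovered from the data. We show that $N_G$ governs both the existence of such perturbations and the existence of a good taper.

**Proposition 1.** *Let $x=\tau+(\log p)/n$. There is an absolute constant $C$ such that, for every decay function $\rho$, every $\Sigma\in\mathcal M_\rho$ and every $k\ge1$,*
$$\mathbb E\|\hat\Sigma_G-\Sigma\|\le4\rho(k)+4M_0D^{k/2}\tau^{1/4}+CM_0(\sqrt x+x).$$

*Proof.* We have $0\le w_{ij}\le\Gamma_{ij}^2$ and $\sum_j\Gamma_{ij}^2=(\Gamma^2)_{ii}\le\|\Gamma\|\le n\tau$. Lemma 1 in Appendix A therefore bounds $\mathbb E\|w*(\hat\Sigma-\Sigma)\|$ by the last term.

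For the bias, let $g\sim N(0,\Gamma*\Gamma)$ and $\varepsilon_i=\operatorname{sign}(g_i)$. By the arcsine formula, $w=\mathbb E\varepsilon\varepsilon^T$. If $\tau\le1$ and $ij\in E$, then $\Gamma_{ij}^2\ge1-2\tau$, so
$$\mathbb P(\varepsilon_i\ne\varepsilon_j)\le\pi^{-1}\arccos(1-2\tau)\le\sqrt\tau .$$
The final bound is trivial when $\tau>1$.

Let $A=\{i:\varepsilon_i=1\}$ and $Z=\{i\in A:d(i,A^c)<k\}$. The ball $\{j:d(i,j)<k\}$ has a spanning tree with at most $D^k$ edges, so $\mathbb P(i\in Z)\le D^k\sqrt\tau$. For a unit vector $u$,
$$u^T(\Sigma-w*\Sigma)u=4\,\mathbb E\,u^T\Pi_A\Sigma\Pi_{A^c}u .$$
Since $d(A\setminus Z,A^c)\ge k$, the quantity inside the expectation is at most $\rho(k)+M_0\|\Pi_Zu\|$ in absolute value. Finally, $\mathbb E\|\Pi_Zu\|^2\le D^k\sqrt\tau$. ∎

**Proposition 2.** *For every $\delta>0$ there is $\eta=\eta(\delta,D)>0$ such that every graph with degrees at most $D$ has a correlation matrix $\Gamma$ with*
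$$\Gamma_{ij}\ge1-\delta\ \text{ for all } ij\in E,\qquad\|\Gamma\|\le2N_G(\eta).$$

**Proposition 3.** *Let $\rho$ be as in Theorem 1 and let $0<\eta\le1$. There are $c=c(M_0)>0$ and $t_0=t_0(\eta,D,\rho)>0$ such that*
$$R(\mathcal B_\rho)\ge c\min\Big\{t_0,\sqrt{\frac{N_G(\eta)+\log p}{n}}\Big\}.$$

These two propositions are proved in Section 5.

*Proof of Theorem 1.* Proposition 3 gives (a)⇒(c), since $N_G$ is nonincreasing. Proposition 2 gives $\tau\le\delta+2N_G(\eta)/n$ for each $\delta$, hence (c)⇒(d). Proposition 1 gives (d)⇒(b). The inclusion $\mathcal B_\rho\subset\mathcal M_\rho$ gives (b)⇒(a). ∎

**Remark 3.** Several ideas come from other fields. The perturbations in Proposition 3 are finite versions of the "ghost" operators that Roe and Willett [25] built from functions of Laplacians. The approximation of mixing ("quasi-local") operators by banded operators and by Schur multiples is studied in [22, 27]. Proposition 2 uses the normalized spectral embedding of [20], and its passage from average to uniform edge bounds parallels the corresponding step for partitions in [15, 26]. The sign rounding is that of [16]. These works do not consider estimation.

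## 3. Minimax rates

From here on, $\lesssim$ and $\asymp$ hide constants that depend only on $M_0$, on the parameters of $\rho$ and, in Theorem 3, on $D$.

We first take $\rho(k)=M_1k^{-\alpha}$ with $\alpha>0$, and write $\mathcal B_\alpha$ and $\mathcal M_\alpha$ for the classes. No bound on the degrees is needed. Let $v(k)=\max_i|\{j:d(i,j)<k\}|$ and
$$\psi=\min\Big\{1,\ \inf_{k\ge1}\Big(k^{-\alpha}+\sqrt{\frac{v(k)+\log p}{n}}\Big)\Big\}.$$
Call a random partition of $V$ *$r$-padded* if, for all $i$ and $t>0$, the ball $\{j:d(i,j)\le t\}$ meets more than one cell with probability at most $t/r$. For $\kappa\ge1$, call $G$ *$\kappa$-decomposable* if for every $\Delta>0$ it has a $(\Delta/\kappa)$-padded partition into cells of $d$-diameter at most $\Delta$.

**Theorem 2.** *For every graph,*
$$\psi\lesssim R(\mathcal B_\alpha)\le R(\mathcal M_\alpha)\lesssim(\log 2n)^\alpha\,\psi .$$
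*If $G$ is $\kappa$-decomposable, $(\log2n)^\alpha$ can be replaced by $\kappa^\alpha$.*

**Remark 4.** One can take $\kappa$ bounded for graphs with bounded doubling constant [17] and for graphs excluding a fixed minor [1], which include all trees and planar graphs. On these graphs $\psi$ is the minimax rate. For a cube in $\mathbb Z^m$ it is
$$\min\{1,\ \sqrt{p/n},\ n^{-\alpha/(2\alpha+m)}+\sqrt{(\log p)/n}\},$$
so the rate of [12, 28] holds over the much larger mixing class.

The logarithmic factor cannot be improved in general. With $p=n$, both a complete binary tree and a 3-regular expander have $\psi\asymp(\log n)^{-\alpha}$. On the tree this is the minimax risk. On the expander the risk is bounded away from zero by Proposition 3.

**Proposition 4.** *Suppose $V$ has an $r$-padded random partition whose cells have at most $K$ elements. Let $\pi_{ij}$ be the probability that $i$ and $j$ share a cell, let $J=\lfloor2\alpha\rfloor+1$, and put $w_{ij}=1-(1-\pi_{ij})^J$. Then $w$ has row sums at most $JK$, and $\|\Sigma-w*\Sigma\|\lesssim r^{-\alpha}$ for all $\Sigma\in\mathcal M_\alpha$.*

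*Proof.* The first claim follows from $w_{ij}\le J\pi_{ij}$.

Draw $J$ independent partitions. Let $H^l_{ij}$ be the indicator that the $l$th partition separates $i$ and $j$. Then $\Sigma-w*\Sigma=\mathbb EY$ with $Y=H^1*\cdots*H^J*\Sigma$. Multiplication by $H^l$ subtracts a block-diagonal part, so it at most doubles the norm of any matrix.

Let $\delta_i^l$ be the distance from $i$ to the complement of its $l$th cell. Suppose that $\delta^l_i\ge k$ for all $i$ in a set $Z$. Let $A$ contain each cell of the $l$th partition independently with probability $1/2$. Then
$$\Pi_Z(H^l*\Sigma)=4\,\mathbb E_A\,\Pi_{Z\cap A}\Sigma\Pi_{A^c},\qquad d(Z\cap A,A^c)\ge k .$$
Hence $\|\Pi_ZY\|\le2^{J+1}\rho(k)$.

For integers $a\ge0$, let $Z_a=\{i:2^a\le\max_l\delta_i^l<2^{a+1}\}$. Rows of $Y$ outside all the $Z_a$ vanish. Splitting $Z_a$ according to a maximizing $l$ gives $\|\Pi_{Z_a}Y\|\le J2^{J+1}\rho(2^a)$. By independence, $\mathbb P(i\in Z_a)\le(2^{a+1}/r)^J$. For a unit vector $u$ it follows that
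$$|u^T(\mathbb EY)u|\lesssim\sum_{a\ge0}2^{-a\alpha}\,\mathbb E\|\Pi_{Z_a}u\|\le\sum_{a\ge0}2^{-a\alpha}\min\{1,(2^{a+1}/r)^{J/2}\}\lesssim r^{-\alpha},$$
because $J/2>\alpha$. ∎

*Proof of Theorem 2.* For the upper bounds we may assume $\psi<1$, since the zero estimator has risk at most $M_0$. Take any $k$ with $v(k)+\log p\le n$ and put $\Delta=k-\frac12$. Cells of diameter at most $\Delta$ have at most $v(k)\le n$ elements. Proposition 4 with $r=\Delta/\kappa$, together with Lemma 1, gives the bound for decomposable graphs.

For a general graph we apply [24, Lemma 3.1] to each component. It provides a random partition into cells of diameter at most $\Delta$ such that, for $t\le\Delta/8$, the closed ball $B(i,t)$ lies in one cell with probability at least
$$\big(|B(i,\Delta/8)|/|B(i,\Delta)|\big)^{16t/\Delta}\ge n^{-16t/\Delta}.$$
This partition is $r$-padded with $r=\Delta/(16\log2n)$, the requirement being void for $t>\Delta/8$. We conclude as before.

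For the lower bound, let $U$ be a ball attaining $v(k)$. The matrix $\Theta=1_U1_U^T/|U|$ is $2k$-banded. Lemma 2 with $N=v(k)$ and $t_0=\rho(2k)$ gives
$$R(\mathcal B_\alpha)\gtrsim\min\{k^{-\alpha},\sqrt{v(k)/n}\}.$$
Let $k$ be the first integer with $\sqrt{v(k)/n}\ge k^{-\alpha}$. If $k=1$, then $R(\mathcal B_\alpha)\gtrsim1$. Otherwise $R(\mathcal B_\alpha)\gtrsim k^{-\alpha}\gtrsim(k-1)^{-\alpha}+\sqrt{v(k-1)/n}$. The first part of Lemma 2 supplies the $\log p$ term. ∎

Under exponential decay, even an expander can allow estimation from few observations. Call a $D$-regular graph *Ramanujan* if all its adjacency eigenvalues, apart from one equal to $D$, have modulus at most $2\sqrt{D-1}$. Infinite families are constructed in [23].

**Theorem 3.** *Let $G$ be Ramanujan with $D\ge3$, and let $\rho(k)=M_1e^{-ak}$ with $a>0$. Put $a_c=\frac12\log(D-1)$ and $\gamma=\frac12(1-a_c/a)_+$. Then*
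$$R(\mathcal B_\rho)\asymp R(\mathcal M_\rho)\asymp\min\Big\{1,\ \sqrt{\frac pn},\ n^{-\gamma}+\sqrt{\frac{\log p}{n}}\Big\}.$$
*Thus consistent estimation requires $p=o(n)$ when $a\le a_c$, and only $\log p=o(n)$ when $a>a_c$.*

*Proof.* The zero estimator and $\hat\Sigma$ give the upper bound $\min\{1,\sqrt{p/n}\}$. Suppose $a>a_c$, and put $K=\lfloor(\log n)/(2a)\rfloor+1$, so that
$$e^{-(a-a_c)K}\asymp e^{a_cK}/\sqrt n\asymp n^{-\gamma}.$$
A sphere of radius $l$ about $i$ has $\lesssim e^{2a_cl}$ vertices. For $\Sigma\in\mathcal M_\rho$, the part of row $i$ on this sphere has Euclidean norm at most $\rho(l)$. By Cauchy–Schwarz, $\sum_{j:d(i,j)\ge K}|\sigma_{ij}|\lesssim e^{-(a-a_c)K}$. This bounds the bias of banding at $K$. Lemma 1 bounds its stochastic error, since $v(K)\lesssim e^{2a_cK}$.

For the lower bound, let $\mathsf A$ be the adjacency matrix, $T_m$ the $m$th Chebyshev polynomial, and
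$$\Theta_m=T_m\big(\mathsf A/(2\sqrt{D-1})\big)/\cosh(a_cm).$$
Since $D/(2\sqrt{D-1})=\cosh a_c$, the matrix $\Theta_m$ fixes the constant vector $1$ and has norm one. It is $(m+1)$-banded, and $\|\Theta_m-11^T/p\|\le2e^{-a_cm}$.

If $a\le a_c$, apply Lemma 2 to $\Theta=11^T/p$, with $N=p$ and $t_0\asymp1$. If $a>a_c$, apply it to $\Theta=\Theta_{K-1}$. Here $\operatorname{dist}_k(\Theta)$ is at most $4e^{-a_c(k-1)}$ for $k<K$ and vanishes for $k\ge K$, so we can take $t_0\asymp n^{-\gamma}$. Also $\|\Theta\|_F^2\le1+4pe^{-2a_c(K-1)}$, so we can take $N\asymp\min\{p,e^{2a_cK}\}$. The two parts of Lemma 2 give the claim. ∎

## 4. Banding can fail where tapering succeeds

Let $\hat\Sigma_K=(\hat\sigma_{ij}1_{d(i,j)<K})_{ij}$, and let
$$R_{\rm band}=\inf_K\sup_{\Sigma\in\mathcal B_\alpha}\mathbb E\|\hat\Sigma_K-\Sigma\|.$$

**Proposition 5.** *Let $n\ge2$.*

(i) *On a path with $p\ge n$, $R_{\rm band}\gtrsim n^{-\alpha/(2\alpha+1)}(\log n)^{1/(2\alpha+1)}$.*

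(ii) *On a complete binary tree with $p\ge n^2$, $R_{\rm band}\gtrsim1$ whenever $\alpha\le1$.*

**Remark 5.** Suppose $p$ is polynomial in $n$. By Theorem 2, banding is then suboptimal on the path, and on the tree it is inconsistent although tapering is consistent. The loss in (i) is analogous to one known for Toeplitz matrices [9]. The construction in (ii) is suggested by the theory of radial Schur multipliers on trees [18].

*Proof.* We use two facts. First, suppose a row retains $m\ge1$ off-diagonal entries. At $\Sigma=I$ their Euclidean norm is distributed as $\chi_n\chi_m/n$ with independent factors, so the risk is $\gtrsim\sqrt{m/n}$. Second, if $B$ is symmetric and $3K$-banded with $\|B\|\le1$, then $I+cK^{-\alpha}B\in\mathcal B_\alpha$ for a small constant $c$. By Jensen's inequality, the risk is then $\gtrsim K^{-\alpha}\|B'\|$, where $B'$ is the part of $B$ deleted by banding.

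(i) The first fact settles $K>p/2$. Otherwise let $Q_{ij}=1/\{\pi(j-i+\frac12)\}$ for $1\le i,j\le K$. This Toeplitz matrix has a symbol of modulus one, so $\|Q\|\le1$. Place $B=\left(\begin{smallmatrix}0&Q\\Q^T&0\end{smallmatrix}\right)$ on the first $2K$ coordinates. Banding deletes the entries of $Q$ with $j\ge i$, and testing on constant vectors gives $\|B'\|\gtrsim\log2K$. The worst-case risk is therefore $\gtrsim K^{-\alpha}\log2K+\sqrt{K/n}$. Minimizing over $K$ gives the claim.

(ii) Let $H$ be the depth. If $K>H/2$, the row of the root retains $\gtrsim\sqrt p\ge n$ entries, and the first fact applies.

Let $K\le H/2$. On the infinite rooted binary tree, let $\mathsf S$ map $e_x$ to $2^{-1/2}$ times the sum of the basis vectors of the children of $x$. This is an isometry, so the spaces $\mathsf S^i\ker\mathsf S^T$ are mutually orthogonal. Hence
$$B=\sum_{i+j=K-1}\mathsf S^i(I-\mathsf S\mathsf S^T)(\mathsf S^T)^j$$
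is symmetric and $(K+2)$-banded, with norm at most one. Restrict it to depths at most $H$.

Banding keeps each term $\mathsf S^i(\mathsf S^T)^j$. The nonzero entries of $\mathsf S^{i+1}(\mathsf S^T)^{j+1}$ are equal and positive, and in each column exactly half of them join vertices at distance $K+1$ and are deleted. Let $r_m$ be the normalized indicator of depth $m$, and let $u=H^{-1/2}\sum_{m=1}^Hr_m$. For $0\le m\le H-K$,
$$r_{m+i+1}^T\,\mathsf S^{i+1}(\mathsf S^T)^{j+1}\,r_{m+j+1}=1 .$$
Thus $|u^TB'u|\ge K(H-K)/(2H)\ge K/4$, and the risk is $\gtrsim K^{1-\alpha}\ge1$. ∎

## 5. Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Write $N=N_G(\eta)$ and $h=2(\eta+\sqrt{2D\eta})$, with $\eta$ to be chosen at the end.

*Step 1: one block.* Fix a nonempty $U\subset V$ and put $\nu=\nu_U(\eta)\ge|U|/N$. Let $P$ be the spectral projection of $L_U$ for $[0,\eta]$. For $i\in U$, let $F_i=Pe_i$ and $a_i=\|F_i\|^2$. Then
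$$\sum_ia_i=\nu,\qquad\sum_{ij\in E(U)}\|F_i-F_j\|^2=\operatorname{tr}(PL_U)\le\eta\nu .$$
Since $|a_i-a_j|\le\|F_i-F_j\|(\|F_i\|+\|F_j\|)$, Cauchy–Schwarz gives $\sum_{E(U)}|a_i-a_j|\le\sqrt{2D\eta}\,\nu$.

For $t>0$, let $A_t=\{i\in U:a_i\ge t\}$. Put $\xi_i^t=F_i/\|F_i\|$ for $i\in A_t$, and $\xi_i^t=0$ otherwise. For nonzero $F_i$ and $F_j$,
$$\|F_i-F_j\|^2=(\|F_i\|-\|F_j\|)^2+\|F_i\|\|F_j\|\,\Big\|\frac{F_i}{\|F_i\|}-\frac{F_j}{\|F_j\|}\Big\|^2 .$$
It follows that, for all $i,j\in U$,
$$\int_0^\infty\|\xi_i^t-\xi_j^t\|^2\,dt\le|a_i-a_j|+\|F_i-F_j\|^2 .$$
The right side sums to at most $h\nu/2$ over $E(U)$. On the other hand,
$$\int_{1/(2N)}^\infty|A_t|\,dt\ge\nu-\frac{|U|}{2N}\ge\frac\nu2 .$$
So there is $t\ge1/(2N)$ with $A_t\neq\emptyset$ and $\sum_{E(U)}\|\xi_i^t-\xi_j^t\|^2\le h|A_t|$.

If at least one of $i,j$ lies in $A_t$, then $1-\langle\xi_i^t,\xi_j^t\rangle\le\|\xi_i^t-\xi_j^t\|^2$. Therefore
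$$\sum_{ij\in E(U)\text{ meeting }A_t}\big(1-\langle\xi_i^t,\xi_j^t\rangle\big)\le h|A_t|. \tag{5.1}$$
The Gram matrix of $(\xi^t_i)_{i\in A_t}$ has entries $P_{ij}/\sqrt{a_ia_j}$. It is a correlation matrix of norm at most $1/t\le2N$.

*Step 2: a bound on average.* Apply Step 1 to $U\setminus A_t$, and repeat until no vertex is left. The Gram matrices form the blocks of a block-diagonal correlation matrix $\Gamma^U$ on $U$. Each edge is counted in (5.1) when its first endpoint is removed, so
$$\|\Gamma^U\|\le2N,\qquad\sum_{ij\in E(U)}(1-\Gamma^U_{ij})\le h|U| . \tag{5.2}$$

*Step 3: arbitrary edge weights.* We may assume $E\neq\emptyset$. Let $(c_e)$ be a probability vector on $E$, and define
$$\mu_i=\sum_{j\in V}(2D)^{-d(i,j)}\sum_{e\ni j}c_e .$$
Then $c_e\le\mu_i$ for $e\ni i$, and $\mu_i\le2D\mu_j$ for neighbours $i,j$. Spheres of radius $l$ have at most $D^l$ vertices, so $\sum_i\mu_i\le4$. Components on which $\mu$ vanishes carry no weight, and we use the identity matrix there.

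On the other components, the levels $\ell_i=\lfloor\log_{2D}\mu_i\rfloor$ of neighbours differ by at most one. Let $W=\lceil2/\delta\rceil$. For a shift $s\in\{0,\dots,W-1\}$, group the vertices by the value of $\lfloor(\ell_i+s)/W\rfloor$. Each edge joins different groups for at most one shift. Choose a shift for which these edges have total weight at most $1/W$.

Within a group $U$ we have $|U|\max_U\mu_i\le(2D)^W\sum_U\mu_i$. Let $\Gamma$ be block diagonal, with the matrix $\Gamma^U$ on each group. By (5.2), $\|\Gamma\|\le2N$ and
$$\sum_{ij\in E}c_{ij}(1-\Gamma_{ij})\le\frac1W+4(2D)^Wh .$$
Choose $\eta=\eta(\delta,D)$ so small that the right side is at most $\delta$.

*Step 4: all edges at once.* The correlation matrices of norm at most $2N$ form a compact convex set, and the left side above is affine in each of $c$ and $\Gamma$. By the minimax theorem, a single such $\Gamma$ satisfies the bound for every $c$. Taking point masses for $c$ finishes the proof. ∎

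*Proof of Proposition 3.* We first construct a bump function. Fix $\beta'\in(\beta,1)$, and let $b_j\propto j^{-1/\beta'}$ with $\sum_{j\ge1}b_j=\frac12$. Consider $\sum_jb_j(\zeta_j+\zeta_j')$, where all the $\zeta_j,\zeta_j'$ are independent and uniform on $[-1,1]$. Its characteristic function is
$$\prod_j\Big(\frac{\sin b_jx}{b_jx}\Big)^2 .$$
This is nonnegative. Keeping only the factors with $b_j|x|\ge e$ shows that it is at most $C\exp(-c|x|^{\beta'})$. Let $f$ be the density of the sum divided by its value at zero. Then $f$ is even, continuous and supported in $[-1,1]$, and $0\le f\le f(0)=1$.

Put $\vartheta_0=\sqrt{2\eta/D}\le1$, and expand $f(\vartheta/\vartheta_0)=\sum_{j\ge0}f_j\cos j\vartheta$ on $[-\pi,\pi]$. Since $\beta'>\beta$, the decay of the characteristic function gives
$$\sum_{j\ge k}|f_j|\le C'e^{-k^\beta},\qquad C'=C'(\eta,D,\beta).$$

Let $U$ attain $N=N_G(\eta)$. The spectrum of $L_U$ lies in $[0,2D]$, so we may define
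$$\Theta=\sum_{j\ge0}f_j\,T_j(I-L_U/D),$$
extended by zero outside $U\times U$. An eigenvector of $L_U$ with eigenvalue $\lambda=D(1-\cos\vartheta)$, $\vartheta\in[0,\pi]$, is an eigenvector of $\Theta$ with eigenvalue $f(\vartheta/\vartheta_0)$. This vanishes when $\lambda>\eta$, because $\lambda\le D\vartheta^2/2$. Hence
$$\|\Theta\|\le1,\qquad\Theta1_U=1_U,\qquad\|\Theta\|_F^2\le\nu_U(\eta)=|U|/N .$$
A polynomial of degree less than $k$ in $L_U$ is $k$-banded, so $\operatorname{dist}_k(\Theta)\le C'e^{-k^\beta}$. By the assumption on $\rho$, there is $t_0\in(0,1]$, depending only on $\eta$, $D$ and $\rho$, with $t_0\operatorname{dist}_k(\Theta)\le\rho(k)$ for all $k$. The two bounds of Lemma 2 now give the result. ∎

## Appendix A. Two lemmas for the risk bounds

The first lemma combines the decoupling of Levina and Vershynin [21] with the moment comparison method of Bandeira and van Handel [4].

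**Lemma 1.** *Let $w$ be symmetric, with entries in $[0,1]$ and row sums at most $K$, where $K\ge1$. Put $x=(K+\log p)/n$. There is an absolute constant $C$ such that*
$$\mathbb E\|w*(\hat\Sigma-\Sigma)\|\le C\|\Sigma\|(\sqrt x+x).$$

*Proof.* Assume $\|\Sigma\|=1$. By [21, Proposition 3.1], the left side is at most $\frac2n\mathbb E\|w*\sum_lX_lX_l'^T\|$, where $(X'_l)$ is an independent copy of the sample. Add independent $N(0,I-\Sigma)$ vectors to all the $X_l$ and $X'_l$. By Jensen's inequality this can only increase the expectation. It therefore suffices to bound $\frac2n\mathbb E\|Z\|$, where $Z_{ij}=w_{ij}\langle g_i,g_j'\rangle$ and the $g_i,g'_j$ are independent standard normal vectors in $\mathbb R^n$.

Let $q=\lceil\log p\rceil$. With $i_{q+1}=i_1$,
$$\mathbb E\operatorname{tr}(ZZ^T)^q=\sum_{i,j\in V^q}\ \prod_{l=1}^qw_{i_lj_l}w_{i_{l+1}j_l}\ \cdot\ \mathbb E\prod_{l=1}^q\langle g_{i_l},g'_{j_l}\rangle\langle g_{i_{l+1}},g'_{j_l}\rangle .$$
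The last expectation is nonnegative. It depends only on the pattern of coincidences among the $i_l$ and among the $j_l$.

A pattern with $a$ distinct $i$'s and $b$ distinct $j$'s defines a connected bipartite graph. Bound the weights outside a spanning tree by one, and sum over the leaves successively. This shows that the weight products of the pattern sum to at most $pK^{a+b-1}$.

Let $r=\lceil K\rceil+q$ and $Y=\mathsf G\mathsf G'^T$, where $\mathsf G,\mathsf G'$ are independent $r\times n$ standard Gaussian matrices. In the same expansion for $Y$, all weights equal one and the pattern occurs at least $K^{a+b}$ times. Hence
$$\mathbb E\|Z\|^{2q}\le\frac pK\,\mathbb E\operatorname{tr}(YY^T)^q\le p(q+2)\,\mathbb E\|Y\|^{2q}.$$

Let the columns of $Q$ be an orthonormal basis of the row space of $\mathsf G'$. Then $\|Y\|\le\|\mathsf GQ\|\|\mathsf G'\|$, and given $\mathsf G'$ the matrix $\mathsf GQ$ is standard Gaussian of size at most $r\times r$. The operator norm of an $a\times b$ standard Gaussian matrix has $L^{2q}$ norm at most $\sqrt a+\sqrt b+C\sqrt q$. Since $\{p(q+2)\}^{1/(2q)}$ is bounded, $\mathbb E\|Z\|\le C\sqrt r(\sqrt n+\sqrt r)$, which is the claim. ∎

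**Lemma 2.** *There is $c=c(M_0)>0$ such that, for every graph and every decay function,*
$$R(\mathcal B_\rho)\ge c\min\{1,\sqrt{(\log p)/n}\}.$$
*Moreover, let $\Theta$ be symmetric and supported on $U\times U$, with $U\neq\emptyset$. Suppose that*
$$\|\Theta\|\le1,\qquad\Theta1_U=1_U,\qquad\|\Theta\|_F^2\le|U|/N,\qquad t_0\operatorname{dist}_k(\Theta)\le\rho(k)\ \text{ for all }k .$$
*Then $R(\mathcal B_\rho)\ge c\min\{1,t_0,\sqrt{N/n}\}$.*

*Proof.* Let $t_1=\min\{\frac12,1-M_0^{-1}\}$. If $B$ is symmetric and $\|B\|\le t_1$, then $I+B$ has spectrum in $[M_0^{-1},M_0]$. The Kullback–Leibler divergence of $N(0,I+B)^{\otimes n}$ from $N(0,I)^{\otimes n}$ is then at most $n\|B\|_F^2/2$.

We use Fano's inequality in the following form (see [14]). Suppose that a prior gives mass at most $e^{-b}$ to every open ball of radius $r$, and that the above divergence is at most $I_0$ on its support. Then the minimax risk is at least $r\{1-(I_0+\log2)/b\}$.

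For the first bound, take the uniform prior on $I$ and the $p$ matrices $I+te_ie_i^T$. Use $r=t/2$, $b=\log(p+1)\ge\log3$ and $t^2=\min\{t_1^2,b/(4n)\}$. Then $I_0\le b/8$, and the claim follows. This also proves the second bound when $N<96$.

Let $N\ge96$ and $q=|U|$. Since $\|\Theta\|_F\ge1$, we have $q\ge N$. Put $t=\min\{t_0,t_1,\frac14\sqrt{N/n}\}$, and let $\varepsilon$ be uniform on $\{\pm1\}^U$, extended by zero. Sign changes preserve norms and bandedness, so
$$\Sigma_\varepsilon=I+t\,(\varepsilon\varepsilon^T)*\Theta\in\mathcal B_\rho .$$
We may take $I_0=q/32$.

Let $P$ be the spectral projection of $\Theta$ for $(\frac14,1]$. Its rank $\nu$ is at most $16q/N\le q/6$. For fixed $\varepsilon'$, the vector $z=\varepsilon*\varepsilon'$ is uniform on $\{\pm1\}^U$, and
$$\varepsilon^T(\Sigma_\varepsilon-\Sigma_{\varepsilon'})\varepsilon=t(q-z^T\Theta z)\ge t\big(\tfrac34q-\|Pz\|^2\big).$$
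Thus $\|\Sigma_\varepsilon-\Sigma_{\varepsilon'}\|<t/4$ forces $\|Pz\|^2>q/2$. With $g$ an independent standard normal vector,
$$\mathbb Ee^{\|Pz\|^2/4}=\mathbb Ee^{\langle Pg,z\rangle/\sqrt2}\le\mathbb Ee^{\|Pg\|^2/4}=2^{\nu/2}.$$
So $\mathbb P(\|Pz\|^2>q/2)\le2^{q/12}e^{-q/8}\le e^{-q/16}$. Fano's inequality with $r=t/8$ and $b=q/16\ge6$ gives a risk of at least $t/24$. ∎

## Appendix B. Supplemental material for Corollary 1

We use the following observation. Suppose $U$ is partitioned into parts of size at most $s$, with at most $h|U|$ edges between different parts. Then
$$\nu_U(8h)\ge|U|/(2s). \tag{B.1}$$
Indeed, the parts $A$ with $e(A,U\setminus A)\le4h|A|$ cover at least half of $U$, so there are at least $|U|/(2s)$ of them. Every combination $x=\sum_Ax_A1_A$ of their indicators satisfies
$$x^TL_Ux\le2\sum_Ax_A^2\,e(A,U\setminus A)\le8h\|x\|^2,$$
and (B.1) follows from the min–max principle.

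The second inequality below is a version of the relation between eigenvalue counts and small-set expansion due to Arora, Barak and Steurer [3].

**Lemma 3.** *Let the degrees be at most $D$. For $h>0$ and $0<\gamma<1$,*
$$N_G(8h)\le2S_G(h),\qquad N_G\Big(\frac{\gamma h^2}{4D}\Big)\ge\frac18S_G(h)^{1-\gamma}.$$

*Proof.* For the first inequality, repeatedly remove from $U$ a set $A$ as in the definition of $S_G(h)$, and apply (B.1).

For the second, we may assume $s=S_G(h)-1\ge1$. There is a set $U$ in which $e(A,U\setminus A)\ge h|A|$ whenever $|A|\le s$. Let $g\ge0$ be supported on at most $s$ vertices of $U$. Integrating over the level sets of $g^2$ and applying Cauchy–Schwarz,
$$h\|g\|^2\le\sum_{ij\in E(U)}|g_i^2-g_j^2|\le\sqrt{2D}\,\|g\|\,(g^TL_Ug)^{1/2}.$$

Let $f$ be a probability vector on $U$ with $y=\|f\|^2\ge4/s$. Then $g=(f-y/4)_+$ is supported on at most $s$ vertices, and $\|g\|^2\ge y/2$. Hence $f^TL_Uf\ge g^TL_Ug\ge h^2y/(4D)$.

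Apply this to $f=e^{-tL_U}e_i$. The nonincreasing function $y(t)$ satisfies $y(0)=1$, and $y'\le-h^2y/(2D)$ as long as $y\ge4/s$. So $y(T)\le4/s$ at $T=2Dh^{-2}\log s$. Summing over $i\in U$, with $\eta=\gamma h^2/(4D)$, gives
$$\nu_U(\eta)\,s^{-\gamma}=\nu_U(\eta)\,e^{-2\eta T}\le\operatorname{tr}e^{-2TL_U}\le4|U|/s .$$
Since $s\ge S_G(h)/2$, the claim follows. ∎

*Proof of Corollary 1.* Parts (i) and (ii) follow from Theorem 1(c) and Lemma 3, where for (ii) we let $\gamma\downarrow0$.

For (iii), Cheeger's inequality shows that a $c$-expander has second Laplacian eigenvalue at least $c^2/(2D)$. If it has at least $cp$ vertices, then $N_G(\eta)\ge cp$ for $\eta<c^2/(2D)$. If this happens infinitely often, (c) fails for every $n=o(p)$.

Conversely, suppose that for every $c$ it happens only finitely often. Fix $\eta>0$ and $\delta\in(0,1)$, and put $h=\eta/\{8\log_2(2/\delta)\}$. Eventually, every set of more than $\delta p$ vertices can be split into nonempty parts $A,A'$ with $|A|\le|A'|$ and $e(A,A')\le h|A|$.

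Starting from any $U$, split until all parts have at most $\delta p$ vertices, and charge each cut to the vertices on its smaller side. A vertex is charged at most $\log_2(2/\delta)$ times, so at most $\eta|U|/8$ edges are cut. By (B.1), $N_G(\eta)\le2\delta p$. Thus $N_G(\eta)=o(p)$ for every $\eta$. A diagonal argument over $\eta=1,\frac12,\frac13,\dots$ yields a sequence $n=o(p)$ satisfying (c). ∎

## References

[1] I. Abraham, C. Gavoille, A. Gupta, O. Neiman and K. Talwar. Cops, robbers, and threatening skeletons: padded decomposition for minor-free graphs. *SIAM J. Comput.* 48, 2019.

[2] O. Al-Ghattas, J. Chen, D. Sanz-Alonso and N. Waniorek. Optimal estimation of structured covariance operators. arXiv:2408.02109.

[3] S. Arora, B. Barak and D. Steurer. Subexponential algorithms for unique games and related problems. *J. ACM* 62, 2015.

[4] A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44, 2016.

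[5] P. Bickel and E. Levina. Regularized estimation of large covariance matrices. *Ann. Statist.* 36, 2008.

[6] P. Bickel and M. Lindner. Approximating the inverse of banded matrices by banded matrices with applications to probability and statistics. arXiv:1002.4545.

[7] J. Bien. Graph-guided banding of the covariance matrix. *J. Amer. Statist. Assoc.* 114, 2019.

[8] R. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.* 2, 2005.

[9] T. Cai, Z. Ren and H. Zhou. Optimal rates of convergence for estimating Toeplitz covariance matrices. *Probab. Theory Related Fields* 156, 2013.

[10] T. Cai and M. Yuan. Adaptive covariance matrix estimation through block thresholding. *Ann. Statist.* 40, 2012.

[11] T. Cai and M. Yuan. Minimax and adaptive estimation of covariance operator for random variables observed on a lattice graph. *J. Amer. Statist. Assoc.* 111, 2016.

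[12] T. Cai, C.-H. Zhang and H. Zhou. Optimal rates of convergence for covariance matrix estimation. *Ann. Statist.* 38, 2010.

[13] R. Chen, A. Gittens and J. Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Inf. Inference* 1, 2012.

[14] J. Duchi and M. Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.

[15] G. Elek. Uniform local amenability implies Property A. arXiv:1912.00806.

[16] M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM* 42, 1995.

[17] A. Gupta, R. Krauthgamer and J. Lee. Bounded geometries, fractals, and low-distortion embeddings. *Proc. FOCS*, 2003.

[18] U. Haagerup, T. Steenstrup and R. Szwarc. Schur multipliers and spherical functions on homogeneous trees. *Internat. J. Math.* 21, 2010.

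[19] H.-H. Huang, C.-K. Ing and R. Tsay. Adaptive banding and tapering estimation for high-dimensional covariance matrices under operator norm. arXiv:2612.19313.

[20] J. Lee, S. Oveis Gharan and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM* 61, 2014.

[21] E. Levina and R. Vershynin. Partial estimation of covariance matrices. *Probab. Theory Related Fields* 153, 2012. arXiv:1008.1716.

[22] K. Li, J. Zhang and J. Zhu. Characterisations for coarse embeddability via quasi-locality and Schur multipliers. arXiv:2610.21632.

[23] A. Lubotzky, R. Phillips and P. Sarnak. Ramanujan graphs. *Combinatorica* 8, 1988.

[24] M. Mendel and A. Naor. Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.* 9, 2007.

[25] J. Roe and R. Willett. Ghostbusting and property A. *J. Funct. Anal.* 266, 2014.

[26] M. Romero, M. Wrochna and S. Živný. Treewidth-pliability and PTAS for Max-CSPs. arXiv:1911.03204.

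[27] J. Špakula and J. Zhang. Quasi-locality and Property A. *J. Funct. Anal.* 278, 2020.

[28] L. Xiao and F. Bunea. On the theoretic and practical merits of the banding estimator for large covariance matrices. arXiv:1402.0844.
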